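# The Worst-Case Convergence Rate for Coercive Linear Systems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let a bounded, self-adjoint and coercive operator map a real Banach space into its dual, and let $\kappa$ be its condition number in the norm of that space. The conjugate direction method of Herzog and Wollner reduces the energy norm of the error by the factor $(1-1/\kappa)^{1/2}$ per step. We show that conjugate gradients, with linear preconditioners depending only on the norm, attain the asymptotic factor $(\kappa-1)/(\kappa+1)$. In dimension $n$ they reach a relative accuracy $\eta\le 1/2$ in $O(\min\{\kappa L,(n\kappa L^2)^{1/3},n\})$ steps, where $L=\log(1/\eta)$. We then prove lower bounds on the number of operator applications, in the worst case over all spaces. In a nonseparable space, no deterministic or randomized method has a smaller factor. In dimension $n$ and for $\kappa\ge16$, the step count is optimal among deterministic methods up to a factor $O((\log n)^{1/3})$. The cost of constructing the preconditioner is not counted.

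Keywords: conjugate direction method; Banach space; preconditioning; Banach–Mazur distance; lower complexity bounds

MSC: 65J10, 65F08, 65F10, 65Y20

## 1 Introduction

We study how many applications of $A$ are needed to solve

$$Ax=b, \tag{1.1}$$

where $X$ is a real Banach space, $b\in X^*$, and $A:X\to X^*$ is linear, bounded, self-adjoint and coercive. Put $\|x\|_A=\langle Ax,x\rangle^{1/2}$ and

$$\lambda=\inf_{x\ne0}\frac{\|x\|_A^2}{\|x\|_X^2}>0,\qquad \Lambda=\sup_{x\neq 0}\frac{\|x\|_A^2}{\|x\|_X^2},\qquad \kappa=\kappa(A)=\frac\Lambda\lambda .$$

The solution $\bar x$ minimizes $\phi(x)=\frac12\langle Ax,x\rangle-\langle b,x\rangle$, and $\phi(x)-\phi(\bar x)=\frac12\|x-\bar x\|_A^2$.

Herzog and Wollner [2016] extended the conjugate gradient (CG) method to this setting by using the inverse duality mapping $J^{-1}$ as a nonlinear preconditioner. For strictly convex $X^*$, their Theorem 3.6 gives

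$$\|x^{k+1}-\bar x\|_A\le(1-1/\kappa)^{1/2}\,\|x^k-\bar x\|_A . \tag{1.2}$$

(Their constant $\hat\lambda$ equals $\lambda$, because $\langle r,A^{-1}r\rangle^{1/2}$ is the norm dual to $\|\cdot\|_A$.) This is weaker than the Kantorovich factor of steepest descent in Hilbert space, which they were unable to carry over. They also left open whether storing search directions permits a better estimate.

To state our results, let $\rho(t)=(t-1)/(t+1)$. Let $\delta_X$ be the Banach–Mazur distance from $X$ to a Hilbert space, that is, the infimum of all $\delta$ such that $|x|\le\|x\|_X\le\delta|x|$ for some inner product norm $|\cdot|$. The choice $|x|=\Lambda^{-1/2}\|x\|_A$ shows that $\delta_X\le\sqrt\kappa$.

1. In every space, CG with a preconditioner that depends only on $X$ has relative error at most $2\rho(\delta_X\sqrt\kappa)^k\le2\rho(\kappa)^k$ (Theorem 3.1). For large $\kappa$, the exponent is at least about four times that of (1.2).
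2. This factor is exact. For $\kappa>1$ and $1\le\delta\le\sqrt\kappa$, there is a nonseparable space with $\delta_X\le\delta$ in which no deterministic or randomized method can guarantee a relative error below $\rho(\delta\sqrt\kappa)^{k+1}$ after $k$ applications of $A$ (Theorem 4.3).
3. In dimension $n$, a second preconditioner gives relative error at most $2\exp(-\frac34\sqrt{k^3/(n\kappa)})$ for every norm. At fixed accuracy, the step count falls from order $\min\{\kappa,n\}$ to order $\min\{\kappa,(n\kappa)^{1/3},n\}$. For $\kappa\ge16$, this is worst-case optimal among deterministic methods up to $O((\log n)^{1/3})$ (Corollary 4.5).
4. A change of method is necessary. In the worst case, the factor in (1.2) cannot be improved by any method that takes its directions from $J^{-1}$ applied to combinations of residuals, whatever its memory (Proposition 5.1). For $\kappa=n$, such methods may need $n$ steps to halve the error, while $O(n^{2/3})$ steps suffice by item 3.

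The upper bounds have short proofs from classical ingredients. Most of the work goes into the lower bounds, which show that no nonlinear use of the norm does better in general. They concern the worst space, and they leave room for faster methods in particular spaces.

We now relate this to earlier work. Besides Herzog and Wollner [2016], a CG-type method in Banach spaces was developed by Heber et al. [2016]. Knyazev and Lashuk [2007] showed that CG with a variable preconditioner can be as slow as steepest descent. Their adversary chooses a new preconditioner in each step, whereas our lower bounds fix one norm and disclose it to the method.

For smooth convex minimization, d'Aspremont et al. [2018] study the choice of norm and prox function. Guzmán and Nemirovski [2015] show that acceleration fails on the $\ell^\infty$ ball, up to a logarithm, for $k\le n$. Xie et al. [2025] recover it for structured norms under a stronger smoothness assumption. Preconditioning by the ellipsoid of John [1948] is well established; see Dragomir and Nesterov [2023] and the references there. Its usual consequence, $\delta_X\le\sqrt n$, gives order $\sqrt{n\kappa}$ steps, which is never below $\min\{\kappa,n\}$. We use a trace bound instead, and we treat large eigenvalues as Axelsson and Lindskog [1986] do.

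Cube-root complexities are known for Euclidean problems with bounded trace, with lower bounds matching up to logarithms [Liu et al., 2023]. They are also known for Euclidean-smooth problems on the $\ell^1$ ball; see Loginov et al. [2026], who credit the quadratic case to Ouyang. Euclidean lower bounds for (1.1) go back to Nemirovsky and Yudin [1983], and randomized versions are due to Simchowitz [2018] and Dereziński et al. [2026]. These results do not yield our lower bounds. If a rotation invariant family of matrices lies between $\lambda\|\cdot\|_X^2$ and $\Lambda\|\cdot\|_X^2$ for a single norm, then its Euclidean condition numbers are at most $\Lambda/\lambda$, and ordinary CG is fast on it. We therefore build families indexed by the branches of a tree.

Section 2 describes the method, and Section 3 analyzes its convergence. Section 4 contains the lower bounds. Section 5 returns to the duality mapping.

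## 2 A Conjugate Direction Method Determined by the Norm

We use the preconditioned CG method with a bounded, self-adjoint and coercive operator $B:X\to X^*$.

**Algorithm 2.1** (Conjugate Gradients with Preconditioner $B$).

1. Set $r^0:=b-Ax^0$, $d^0:=B^{-1}r^0$ and $k:=0$.
2. While $r^k\ne0$:
   - Set $\alpha^k:=\langle r^k,B^{-1}r^k\rangle/\langle Ad^k,d^k\rangle$.
   - Set $x^{k+1}:=x^k+\alpha^kd^k$ and $r^{k+1}:=r^k-\alpha^kAd^k$.
   - Set $\beta^k:=\langle r^{k+1},B^{-1}r^{k+1}\rangle/\langle r^k,B^{-1}r^k\rangle$.
   - Set $d^{k+1}:=B^{-1}r^{k+1}+\beta^kd^k$ and $k:=k+1$.

If the iteration stops, all later iterates are taken to be $\bar x$. Each step applies $A$ once and stores a fixed number of vectors. The operator $M=B^{-1}A$ is self-adjoint for the inner product induced by $B$. The errors $e^k=x^k-\bar x$ satisfy

$$\|e^k\|_A=\min\{\|\pi(M)e^0\|_A:\ \deg\pi\le k,\ \pi(0)=1\}; \tag{2.1}$$

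see Günnel et al. [2014] and Greenbaum [1997, Chapter 3]. It remains to choose $B$.

**Lemma 2.2.** Let $\delta_X<\infty$. There are self-adjoint, coercive operators $B_0$ and $B_1$, depending only on $X$, with the following properties.

1. $\delta_X^{-2}\|x\|_X^2\le\langle B_0x,x\rangle\le\|x\|_X^2$ for all $x$.
2. If $\dim X=n<\infty$, then $\langle B_1x,x\rangle\le\|x\|_X^2$ for all $x$, and $\operatorname{tr}(B_1^{-1}A)\le n\Lambda$ for every $A$ as in (1.1).

Proof:

1. For $\delta>\delta_X$, consider the symmetric bilinear forms $a$ with $\delta^{-2}\|x\|_X^2\le a(x,x)\le\|x\|_X^2$. They form a nonempty set, which is compact for pointwise convergence by Tychonoff's theorem. These sets shrink as $\delta\downarrow\delta_X$, so they have a common element.
2. The positive semidefinite operators $C$ with $\langle Cx,x\rangle\le\|x\|_X^2$ form a compact convex set. It contains $A/\Lambda$. Let $B_1$ maximize the determinant on this set; it defines the ellipsoid of least volume containing the unit ball. The derivative of $\log\det(B_1+t(A/\Lambda-B_1))$ at $t=0$ is nonpositive, and it equals $\operatorname{tr}(B_1^{-1}A)/\Lambda-n$. □

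From now on, we take

$$B=(1-\tau)B_0+\tau B_1,\qquad 0\le\tau\le1, \tag{2.2}$$

with $\tau=0$ if $X$ is infinite dimensional. Neither $\lambda$ nor $\Lambda$ needs to be known.

**Remark 2.3.** For a general norm, finding $B_0$ and $B_1$ may be expensive, although it requires no application of $A$. For the discrete $L^p$ norms $\|x\|_X^p=\sum_{i=1}^nc_i|x_i|^p$ with $c_i>0$, one may take

$$B_0=B_1=n^{-\max\{0,\,1-2/p\}}\operatorname{diag}(c_i^{2/p}).$$

Indeed, scaling reduces the claim to $c_i=1$, where $\delta_X=n^{|1/2-1/p|}$. The norm inequalities then follow from Hölder's inequality. For the trace bound, average $\langle Ax,x\rangle\le\Lambda$ over the coordinate vectors if $p\le2$, and over the vectors $n^{-1/p}(\pm1,\dots,\pm1)$ if $p\ge2$.

## 3 Convergence Analysis

The power series of $-\log\rho(t)=2\operatorname{artanh}(1/t)$ shows that

$$\rho(t)\le e^{-2/t}\quad(t\ge1),\qquad \rho(t)\ge e^{-3/t}\quad(t\ge2). \tag{3.1}$$

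We also use the standard Chebyshev estimate. For $0<\lambda\le\mu$ and $l\ge1$, there is a polynomial $\pi$ of degree at most $l$ with $\pi(0)=1$ and $|\pi|\le2\rho(\sqrt{\mu/\lambda})^l$ on $[\lambda,\mu]$.

**Theorem 3.1.** Let $A$ be bounded, self-adjoint and coercive. For $k\ge1$, Algorithm 2.1 with the preconditioner (2.2) satisfies the following estimates.

1. If $\tau<1$, then
$$\|e^k\|_A\le2\,\rho\Big(\delta_X\sqrt{\kappa/(1-\tau)}\Big)^k\|e^0\|_A .$$
In particular, $\tau=0$ gives
$$\|e^k\|_A\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|e^0\|_A. \tag{3.2}$$
2. If $\dim X=n<\infty$ and $\tau>0$, then $x^n=\bar x$ and
$$\|e^k\|_A\le2\exp\Big(-\frac34\sqrt{\frac{\tau k^3}{n\kappa}}\Big)\|e^0\|_A, \tag{3.3}$$
$$\phi(x^k)-\phi(\bar x)\le\frac{n\Lambda}{\tau k^3}\,\|e^0\|_X^2 . \tag{3.4}$$

Part (1) and (3.3) remain true in the norm of $X$ if their right-hand sides are multiplied by $\sqrt\kappa$.

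Proof: We have $(1-\tau)\delta_X^{-2}\|x\|_X^2\le\langle Bx,x\rangle\le\|x\|_X^2$. Hence the spectrum of $M$ is bounded below by $\lambda$ and, if $\tau<1$, above by $\Lambda\delta_X^2/(1-\tau)$. Part (1) follows from (2.1), the Chebyshev estimate and $\delta_X\le\sqrt\kappa$.

In part (2), $x^n=\bar x$ follows from (2.1), so let $k<n$. Denote the eigenvalues of $M$ by $\mu_1\ge\dots\ge\mu_n\ge\lambda$. Since $B\succeq\tau B_1$, Lemma 2.2 gives $\sum_i\mu_i\le n\Lambda/\tau$. With $j=\lfloor k/3\rfloor$ and $l=k-j\ge2k/3$, it follows that

$$\mu_{j+1}\le\frac{n\Lambda}{\tau(j+1)}\le\mu:=\frac{3n\Lambda}{\tau k}.$$

In (2.1), take $\pi(t)=\pi_0(t)\prod_{i\le j}(1-t/\mu_i)$, where $\deg\pi_0\le l$ and $\pi_0(0)=1$. Then $\pi$ vanishes at $\mu_1,\dots,\mu_j$. The other eigenvalues lie in $[\lambda,\mu]$, and $|\pi|\le|\pi_0|$ holds at each of them.

The Chebyshev estimate and (3.1) now bound $\|e^k\|_A/\|e^0\|_A$ by $2\exp(-2l\sqrt{\lambda/\mu})$. This proves (3.3), since $4/(3\sqrt3)>3/4$.

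For (3.4), let $C_{2l+1}$ be the Chebyshev polynomial of degree $2l+1$, and choose

$$\pi_0(t)=\frac{(-1)^l\,C_{2l+1}(\sqrt{t/\mu})}{(2l+1)\sqrt{t/\mu}}.$$

Then $t\,\pi_0(t)^2\le\mu/(2l+1)^2$ on $[0,\mu]$, and so

$$\|e^k\|_A^2\le\frac{\mu}{(2l+1)^2}\langle Be^0,e^0\rangle\le\frac{27}{16}\,\frac{n\Lambda}{\tau k^3}\|e^0\|_X^2 .$$

The last assertion follows from $\lambda\|x\|_X^2\le\|x\|_A^2\le\Lambda\|x\|_X^2$. □

**Remark 3.2.** Since $\rho(\kappa)^2\le(1-1/\kappa)\,e^{-3/(\kappa+1)}$, the bound (3.2) is at least as strong as the $k$-fold iterate of (1.2) once $k\ge(\kappa+1)/2$.

With a second application of $A$ per step, both estimates hold for all $k$. Set $z^0=x^0$. Let $z^{k+1}$ be the better, in terms of $\phi$, of $x^{k+1}$ and the exact line search from $z^k$ along $J^{-1}(b-Az^k)$. The line search lowers the squared energy error by at least $\|b-Az^k\|_{X^*}^2/\Lambda\ge\|z^k-\bar x\|_A^2/\kappa$. Thus $(z^k)$ satisfies (1.2) as well as Theorem 3.1.

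## 4 Optimality of the Rates

A *method* knows $X$ and $b$ and may perform any computation with them, but it learns about $A$ only through products $Ay^1,Ay^2,\dots$. For a deterministic method, the approximation $x^k$ and the next query $y^{k+1}$ are arbitrary functions of $Ay^1,\dots,Ay^k$. For a randomized method, they also depend on a random parameter, and we require them to be strongly measurable for each $A$. Errors are measured relative to $\|\bar x\|_A$, which corresponds to the initial guess zero.

In this section, $\kappa>1$ and $1\le\delta\le\sqrt\kappa$ are parameters. We call a self-adjoint operator $A$ *$K$-admissible* if

$$K^{-1}\|x\|_X^2\le\langle Ax,x\rangle\le\|x\|_X^2\quad\text{for all }x\in X.$$

Such an operator has $\kappa(A)\le K$.

### 4.1 Tridiagonal Operators on the Branches of a Tree

We first choose the operators and then fit a norm to them.

**Lemma 4.1.** Let $\mathcal A$ be a nonempty family of self-adjoint operators on a Hilbert space $(H,|\cdot|)$. Suppose that $K^{-1}I\preceq A\preceq\delta^2I$ and $A\preceq KA'$ for all $A,A'\in\mathcal A$. Let $X$ be $H$ with the norm

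$$\|x\|_X=\max\Big\{|x|,\ \sup_{A\in\mathcal A}\|x\|_A\Big\}.$$

Then $\delta_X\le\delta$, and every $A\in\mathcal A$ is $K$-admissible.

Proof: The assumptions give $|x|\le\|x\|_X\le\delta|x|$ and $\|x\|_A\le\|x\|_X\le\sqrt K\|x\|_A$. □

Set $q=\rho(\delta\sqrt\kappa)$ and $\sigma=(\delta+\kappa^{-1/2})/2$, so that

$$\sigma(1-q)=\kappa^{-1/2},\qquad\sigma(1+q)=\delta. \tag{4.1}$$

For $m\in\mathbb N\cup\{\infty\}$, define operators on $\ell^2_m$ by

$$(Rz)_j=z_j-qz_{j+1},\qquad T=\sigma^2R^*R,$$

where $z_{m+1}=0$ if $m$ is finite. The tridiagonal operator $T$ is a version of the classical hard example for CG; compare Nesterov [2004, Section 2.1.4]. We identify an orthonormal system $V=(v_1,v_2,\dots)$ of length $m$ in $H$ with an isometry $\ell_m^2\to H$, and we put

$$A_V=I+V(T-I)V^* .$$

We say that $V$ and $V'$ *branch at* $l\ge1$ if $v_j=v_j'$ for $j\le l$ and $v_i\perp v_j'$ for all $i,j>l$.

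**Lemma 4.2.** The operators $A_V$ have the following properties.

1. $\kappa^{-1}I\preceq A_V\preceq\delta^2I$.
2. Let $l<m$ and $y\perp v_j$ for all $j>l$. Then $A_Vy$ is determined by $y$ and $v_1,\dots,v_{l+1}$. Moreover, $\bar x=A_V^{-1}v_1$ satisfies
$$\|y-\bar x\|_{A_V}^2\ge\frac{q^{2l}-q^{2m}}{1-q^{2m}}\,\|\bar x\|_{A_V}^2,\qquad\text{where } q^\infty:=0 .$$
3. If $V$ and $V'$ coincide or branch at some $l$, then $A_V\preceq\kappa A_{V'}$.

Proof:

1. The operator $A_V$ acts as $T$ on the range of $V$ and as $I$ on its orthogonal complement. The claim follows from $(1-q)|z|\le|Rz|\le(1+q)|z|$ and (4.1).

2. The vector $z=V^*y$ is supported on the first $l$ coordinates. The first claim holds because $T$ is tridiagonal. Next, $\bar x=V\bar z$, where $\sigma^2R^*R\bar z$ is the first coordinate vector. Hence $(R\bar z)_j=\sigma^{-2}q^{j-1}$. Since $(Rz)_j=0$ for $j>l$,
$$\|y-\bar x\|_{A_V}^2\ge\sigma^2|R(z-\bar z)|^2\ge\sigma^{-2}\sum_{l<j\le m}q^{2j-2},\qquad\|\bar x\|_{A_V}^2=\sigma^{-2}\sum_{1\le j\le m}q^{2j-2}.$$

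3. Suppose that the systems branch at $l$. For $x\in H$, let $z=V^*x$ and $z'=V'^*x$, and let $x^\perp$ be the component of $x$ orthogonal to both systems. The quantity $S=|x^\perp|^2+\sigma^2\sum_{j<l}(Rz)_j^2$ is the same for $V$ and $V'$. We have
$$\|x\|_{A_V}^2=S+\sigma^2\sum_{j\ge l}(Rz)_j^2+\sum_{j>l}z_j'^2,$$
and the same formula holds with the two systems exchanged. For real $u,v$,
$$(1-q)(u^2-qv^2)\le(u-qv)^2\le(1+q)(u^2+qv^2),$$
because the two gaps equal $q(u-v)^2$ and $q(u+v)^2$. Summing over $j\ge l$ and using (4.1) and $z_l=z_l'$, we obtain
$$\begin{aligned}\|x\|_{A_V}^2&\le S+\sigma\delta\,z_l^2+\delta^2\sum_{j>l}z_j^2+\sum_{j>l}z_j'^2,\\ \kappa\|x\|_{A_{V'}}^2&\ge\kappa S+\sigma\sqrt\kappa\,z_l^2+\kappa\sum_{j>l}z_j^2+\sum_{j>l}z_j'^2 .\end{aligned}$$
As $\delta\le\sqrt\kappa$, the claim follows term by term. □

Part (3) is the decisive point. For $\delta=\sqrt\kappa$ and $m=\infty$, each $A_V$ is as hard as a Hilbert space problem with condition number $\kappa^2$. Yet any two branches are within a factor $\kappa$ of each other.

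### 4.2 The Exact Factor in Infinite Dimensions

**Theorem 4.3.** Let $\kappa>1$ and $1\le\delta\le\sqrt\kappa$. There are a nonseparable Banach space $X$ with $\delta_X\le\delta$ and a functional $b\ne0$ with the following property. For every deterministic or randomized method, there is a $\kappa$-admissible $A$ such that, almost surely,

$$\|x^k-\bar x\|_A\ge\Big(\frac{\delta\sqrt\kappa-1}{\delta\sqrt\kappa+1}\Big)^{k+1}\|\bar x\|_A\qquad\text{for all }k\ge0 .$$

Proof: Let $H$ have an orthonormal basis indexed by all finite words over the alphabet $\mathbb R$. For an infinite word $\omega$, let $v_j$ be the basis vector of $(\omega_1,\dots,\omega_{j-1})$, and put $V_\omega=(v_j)_{j\ge1}$. Two different systems of this kind branch. By Lemmas 4.1 and 4.2, the operators $A_{V_\omega}$ are all $\kappa$-admissible in one space $X$ with $\delta_X\le\delta$. Let $b=v_1$, the basis vector of the empty word.

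We choose $\omega$ letter by letter. Suppose that $\omega_1,\dots,\omega_{j-1}$ are fixed and that, outside one null set, the first $j-1$ products do not depend on the later letters. Then the same is true of $y^j$ and $x^{j-1}$. Being strongly measurable, these two vectors almost surely lie in a fixed separable subspace. Hence they are almost surely supported on a fixed countable set of words.

Choose a letter $\omega_j$ that occurs in none of these words. For every continuation of $\omega$, both $y^j$ and $x^{j-1}$ are then orthogonal to all $v_i$ with $i>j$. By Lemma 4.2 (2), the $j$-th product depends only on $\omega_1,\dots,\omega_j$, which completes the induction. The same part of the lemma, with $l=k+1$ and $m=\infty$, gives the estimate. □

Together with Theorem 3.1, this identifies $\rho(\delta\sqrt\kappa)$ as the best asymptotic factor that can be guaranteed in all spaces with $\delta_X\le\delta$. Without a restriction on the space, the best factor is $(\kappa-1)/(\kappa+1)$.

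### 4.3 Finite Dimensions

We now fit the tree into $\mathbb R^n$ by making its branches only approximately orthogonal. This resembles the tree codes of Schulman [1996]. The adversary is the resisting oracle of Nemirovsky and Yudin [1983]. We steer it through the tree with the matrix exponential potential of Ahlswede and Winter [2002] and Wigderson and Xiao [2008].

Below, $\|\cdot\|$ is the spectral norm. We use two known facts.

- Let an $n\times s$ matrix, $s\le n$, have independent $N(0,1/n)$ entries, and let $t>0$. With probability at least $1-2e^{-nt^2/2}$, all its singular values lie within $\sqrt{s/n}+t$ of $1$ [Davidson and Szarek, 2001, Theorem II.13].
- Symmetric matrices satisfy the Golden–Thompson inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ [Bhatia, 1997, Section IX.3].

**Theorem 4.4.** Let $\kappa>1$, $1\le\delta\le\sqrt\kappa$, $k\ge0$ and $n\ge3(k+1)$. Put $m=2k+2$ and $\varepsilon=\sqrt{m\log n/n}$. Assume one of the following:

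- (a) $\varepsilon\le1/64$ and $K=\kappa(1+64\varepsilon\delta)^2$;
- (b) $\delta=1$ and $K=\kappa$.

Then there are an $n$-dimensional space $X$ with $\delta_X\le\delta$ and a functional $b\neq0$ such that, for every deterministic method, some $K$-admissible $A$ satisfies

$$\|x^k-\bar x\|_A\ge2^{-1/2}\rho(\delta\sqrt\kappa)^{k+1}\|\bar x\|_A. \tag{4.2}$$

Case (b) is the classical Euclidean bound, which we include for use in Corollary 4.5.

Proof: *Step 1: the adversary.* Let $b=u_1$ be a unit vector in $\mathbb R^n$. Let $y^1,\dots,y^k$ be the queries, and set $y^{k+1}:=x^k$ and $y^j:=0$ for $j>k+1$. For $j=1,\dots,m-1$, we choose a unit vector $u_{j+1}$ orthogonal to

$$W_j=\operatorname{span}\{u_1,\dots,u_j,y^1,\dots,y^j\}.$$

This is possible because $\dim W_j\le3k+2<n$. Write $U=(u_1,\dots,u_m)$. By Lemma 4.2 (2), the product $A_Uy^j$ is known as soon as $u_{j+1}$ has been chosen, so the method can be answered consistently.

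The same lemma with $l=k+1$ and $m=2l$ gives (4.2) for $A=A_U$, since

$$\frac{q^{2l}-q^{4l}}{1-q^{4l}}=\frac{q^{2l}}{1+q^{2l}}\ge\frac{q^{2l}}2.$$

In case (b), every $A_U$ is $\kappa$-admissible for the Euclidean norm, and we are done. In case (a), we must construct a norm in advance and choose the $u_j$ so that $A_U$ is admissible. Note that (a) implies $\log n\ge9$.

*Step 2: the tree.* Consider the rooted tree with $m$ levels in which each inner node has $n$ children. We claim that vectors $g_w\in\mathbb R^n$ can be attached to its nodes $w$ so that the following holds.

- (i) For any two paths from the root to a leaf, the matrix $Z$ with one column $g_w$ for each node in their union has all singular values in $[1-3\varepsilon,1+3\varepsilon]$.
- (ii) For each inner node, the $n\times n$ matrix formed by the vectors of its children has norm at most $3$.

Take independent vectors with independent $N(0,1/n)$ entries. For (i), apply the singular value bound with $s\le2m$ and $t=2\varepsilon$, noting that $\sqrt{2m/n}\le\varepsilon$. The failure probability is at most $n^{2m-2}\cdot2n^{-2m}=2n^{-2}$. For (ii), take $s=n$ and $t=1$. The failure probability is at most $2n^me^{-n/2}\le2e^{-n/4}$. These probabilities sum to less than one, which proves the claim.

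Fix such vectors, and let $u_1$ be the normalized vector of the root. For a path $\omega$, let $G_\omega$ be the $n\times m$ matrix of its vectors.

*Step 3: the norm.* Let $\mathcal U$ consist of all orthonormal systems $U$ of length $m$ with $\|U-G_\omega\|\le13\varepsilon$ for some path $\omega$. It is nonempty by (i). Take $U,U'\in\mathcal U$, with paths $\omega,\omega'$, and let $Z$ be as in (i).

The matrix $Z(Z^\top Z)^{-1/2}$ has orthonormal columns and lies within $3\varepsilon$ of $Z$. Its columns along the two paths form systems $V$ and $V'$ that coincide or branch. They satisfy $\|U-V\|\le16\varepsilon$ and $\|U'-V'\|\le16\varepsilon$.

We have $A_U^{\pm1/2}=I+U(T^{\pm1/2}-I)U^\top$, with $\|T^{1/2}-I\|\le\delta$ and $\|T^{-1/2}-I\|\le\sqrt\kappa$. Therefore

$$\|A_U^{1/2}-A_V^{1/2}\|\le32\varepsilon\delta,\qquad\|A_{U'}^{-1/2}-A_{V'}^{-1/2}\|\le32\varepsilon\sqrt\kappa .$$

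Parts (1) and (3) of Lemma 4.2 now give

$$\begin{aligned}\|A_U^{1/2}A_{U'}^{-1/2}\|&\le\|A_V^{1/2}A_{V'}^{-1/2}\|+\|A_U^{1/2}-A_V^{1/2}\|\,\|A_{U'}^{-1/2}\|+\|A_V^{1/2}\|\,\|A_{U'}^{-1/2}-A_{V'}^{-1/2}\|\\&\le\sqrt\kappa\,(1+64\varepsilon\delta).\end{aligned}$$

Thus $A_U\preceq KA_{U'}$. Lemma 4.1 provides a space $X$ with $\delta_X\le\delta$, independent of the method, in which $A_U$ is $K$-admissible for every $U\in\mathcal U$.

*Step 4: the choice of the path.* We carry out Step 1 while descending the tree. Let $g_1$ be the vector of the root, and let $h_1=0$. Put

$$\vartheta=\frac n{36m},\qquad Y_j=\vartheta\sum_{i\le j}h_ih_i^\top .$$

At stage $j$, let $P$ be the orthogonal projection onto $W_j$. Let $h^{(1)},\dots,h^{(n)}$ be the images under $P$ of the vectors of the current node's children. By (ii), $\sum_ih^{(i)}h^{(i)\top}\preceq9P$. Since $\dim W_j\le2m$,

$$\sum_{i=1}^n\Big(\frac{|h^{(i)}|^2}{18m}+\frac{h^{(i)\top}e^{Y_j}h^{(i)}}{9\operatorname{tr}e^{Y_j}}\Big)\le2 .$$

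Move to a child whose summand is at most $2/n$. Call its vector $g_{j+1}$, and put $h_{j+1}=Pg_{j+1}$. Then

$$\vartheta|h_{j+1}|^2\le1,\qquad h_{j+1}^\top e^{Y_j}h_{j+1}\le\frac{18}n\operatorname{tr}e^{Y_j}. \tag{4.3}$$

In particular, $|h_{j+1}|\le6\sqrt{m/n}\le2\varepsilon$. By (i), the length of $g_{j+1}-h_{j+1}$ lies within $5\varepsilon$ of $1$. We define $u_{j+1}$ by normalizing this vector. It is orthogonal to $W_j$, as Step 1 requires.

Since $e^t\le1+2t$ on $[0,1]$, the Golden–Thompson inequality and (4.3) yield

$$\operatorname{tr}e^{Y_{j+1}}\le\operatorname{tr}e^{Y_j}+2\vartheta\,h_{j+1}^\top e^{Y_j}h_{j+1}\le\Big(1+\frac1m\Big)\operatorname{tr}e^{Y_j}.$$

Hence $\operatorname{tr}e^{Y_m}\le en$. The matrix $E=(h_1,\dots,h_m)$ therefore satisfies

$$\|E\|^2=\frac{\|Y_m\|}{\vartheta}\le\frac{36m}{n}(1+\log n)\le49\varepsilon^2 .$$

For the chosen path $\omega$, we have $G_\omega-E=UD$, where $D$ is diagonal and $\|D-I\|\le5\varepsilon$. It follows that $\|U-G_\omega\|\le12\varepsilon$. Thus $U\in\mathcal U$, and $A_U$ is $K$-admissible. □

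For fixed $k$, we have $K\to\kappa$ as $n\to\infty$. For deterministic methods, the factor in Theorem 4.3 is therefore approached in finite dimensional spaces as well.

We can now determine the complexity. Let $N=N(n,\delta,\kappa,\eta)$ be the least $k$ with the following property: in every $n$-dimensional space with $\delta_X\le\delta$, some deterministic method achieves $\|x^k-\bar x\|_A\le\eta\|\bar x\|_A$ for all $b$ and all $A$ with $\kappa(A)\le\kappa$. The choice $\delta=\sqrt\kappa$ covers every space in which such an $A$ exists.

**Corollary 4.5.** There are absolute constants $c,C>0$ such that, for $n\ge2$, $\kappa\ge16$, $1\le\delta\le\sqrt\kappa$, $0<\eta\le1/2$ and $L=\log(1/\eta)$,

$$c\min\Big\{\delta\sqrt\kappa\,L,\ \Big(\frac{n\kappa L^2}{\log n}\Big)^{1/3},\ n\Big\}\le N+1\le C\min\Big\{\delta\sqrt\kappa\,L,\ (n\kappa L^2)^{1/3},\ n\Big\}.$$

The upper bound is attained by Algorithm 2.1 with $\tau=1/2$.

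Proof: The upper bound follows from Theorem 3.1, (3.1) and $\log(2/\eta)\le2L$.

For the lower bound, let $k=N$. We may assume $n\ge3(k+1)$, since otherwise $N+1>n/3$. Apply Theorem 4.4 with $\kappa/4$ in place of $\kappa$ and with $\delta_0$ in place of $\delta$, chosen as follows.

- If $\varepsilon\le1/64$, use case (a) with $\delta_0=\min\{\delta,\sqrt\kappa/2,1/(64\varepsilon)\}\ge1$.
- Otherwise, use case (b) with $\delta_0=1$.

In both cases, $K\le\kappa$ and $\delta_0\ge\min\{\delta/2,1/(64\varepsilon)\}$. Put $t=\delta_0\sqrt\kappa/2\ge2$. By (4.2) and (3.1), $\eta\ge2^{-1/2}e^{-3(k+1)/t}$. Since $L\ge\log2$, this gives

$$k+1\ge\frac{tL}6\ge\min\Big\{\frac{\delta\sqrt\kappa\,L}{24},\ \frac{\sqrt\kappa\,L}{768\,\varepsilon}\Big\}.$$

If the second term is the smaller one, inserting $\varepsilon^2=2(k+1)\log n/n$ gives $(k+1)^3\ge n\kappa L^2/(2\cdot768^2\log n)$. □

**Remark 4.6.**

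1. The spaces in Theorems 4.3 and 4.4 can be given strictly convex duals, as Herzog and Wollner require. Replace the dual norm by $(\|r\|_{X^*}^2+\gamma|r|^2)^{1/2}$ with a small $\gamma>0$. This preserves $\delta_X\le\delta$ and increases the condition numbers by a factor of at most $1+\gamma\delta^2$.
2. We do not know whether the factor $\log n$ in Corollary 4.5 can be removed. Nor do we know whether its lower bound holds for randomized methods.

## 5 Methods Based on the Duality Mapping

We finally show that the linear preconditioner cannot be replaced by a more elaborate use of $J^{-1}$ on the residuals. The gauge of $J$ only rescales the directions, so we take $J^{-1}=\partial(\frac12\|\cdot\|_{X^*}^2)$. Define

$$\mathcal S_0=\{0\},\qquad\mathcal S_{k+1}=\mathcal S_k+\operatorname{span}J^{-1}(\mathbb Rb+A\mathcal S_k).$$

Started at zero, the method of Herzog and Wollner has $x^k\in\mathcal S_k$, for every memory length. The same holds for any method whose new directions are values of $J^{-1}$ at linear combinations of previous residuals.

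**Proposition 5.1.** Let $\kappa>1$, $0<\theta<(1-1/\kappa)^{1/2}$ and $n\ge2$. There are an $n$-dimensional space $X$ with strictly convex dual, an operator $A$ with $\kappa(A)\le\kappa$, and a functional $b\ne0$ such that

$$\|x-\bar x\|_A\ge\theta^k\|\bar x\|_A\qquad\text{for all }x\in\mathcal S_k,\quad0\le k\le n-1 .$$

Proof: Use $\mathbb R^n$ with the standard pairing, and let $A=I$. Set

$$b_j=(1-\theta^2)^{1/2}\theta^{j-1}\quad(j<n),\qquad b_n=\theta^{n-1}.$$

Then $\bar x=b$ and $\sum_{j>k}b_j^2=\theta^{2k}$ for $k\le n-1$. Let $F_k$ be the span of the first $k$ coordinate vectors. It suffices to find a norm for which $\mathcal S_k\subset F_k$.

Choose $\nu$ with $1/\kappa<\nu<1-\theta^2$, and define the quadratic forms

$$f_j(r)=r_j^2+\nu\sum_{i<j}r_i^2\quad(1\le j<n),\qquad f_n(r)=\nu|r|^2,$$

$$f_0(r)=r_1^2+\sum_{j=1}^{n-1}\Big(\frac{r_{j+1}}{b_{j+1}}-\frac{r_j}{b_j}\Big)^2 .$$

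The form $f_0$ is positive definite. For $\gamma>0$, the formula

$$\|r\|_{X^*}^2=\max_{1\le j\le n}f_j(r)+\gamma f_0(r)$$

therefore defines a strictly convex norm. We have $\nu|r|^2\le\|r\|_{X^*}^2\le(1+O(\gamma))|r|^2$, so $\kappa(A)\le\kappa$ for small $\gamma$.

Let $k\le n-2$ and $r\in tb+F_k$ with $t\in\mathbb R$. Every element of $2J^{-1}(r)$ is the sum of $\gamma\nabla f_0(r)$ and a convex combination of those $\nabla f_j(r)$ for which the maximum is attained. We show that all these vectors lie in $F_{k+1}$.

The terms of $f_0$ with $j\ge k+1$ vanish at $r$ together with their gradients. Hence $\nabla f_0(r)\in F_{k+1}$. If $t=0$, then $\nabla f_j(r)\in F_k$ for all $j\ge1$, because these forms are diagonal. If $t\ne0$, then

$$\begin{aligned}f_{j+1}(r)-f_j(r)&=(\theta^2-1+\nu)\,r_j^2<0\qquad(k+1\le j\le n-2),\\f_n(r)-f_{n-1}(r)&=\Big(\frac\nu{1-\theta^2}-1\Big)r_{n-1}^2<0 .\end{aligned}$$

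The maximum is then attained only at indices $j\le k+1$, and for these $\nabla f_j(r)\in F_j$. In both cases, $J^{-1}(r)\subset F_{k+1}$. Induction gives $\mathcal S_k\subset F_k$ for $k\le n-1$. □

Thus, under the assumptions of Herzog and Wollner alone, storing search directions cannot improve the factor in (1.2). For $\kappa=n$, we may choose $\theta$ with $\theta^{n-1}>1/2$, since $(1-1/n)^{n-1}>1/e$. Every method of the above type then needs $n$ steps to halve the error. By (3.3), Algorithm 2.1 with $\tau=1$ needs at most $\lceil2n^{2/3}\rceil$ steps on the same problem.
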